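# A STEADY-STATE TEST FOR EXPONENTIAL CONVERGENCE OF CONSTRAINED LINEAR-QUADRATIC RECEDING HORIZON CONTROL IN CONTINUOUS TIME AND UNDER FAST SAMPLING

Claude

*Autonomous unpublished manuscript*

**Abstract.** General results on the exponential convergence of constrained receding horizon control assume that the active constraints leave the system controllable along the unknown optimal trajectory. We replace this hypothesis with a finite test on the plant. We consider linear-quadratic tracking for a controllable time-invariant system with polyhedral constraints and a strictly feasible equilibrium. State constraints may have any order. The test requires that the constraints active at each feasible steady state create no invariant zero on the imaginary axis. Under an independence condition on the constraints and a reachability condition on the plant, we prove that the test is necessary and sufficient for exponential convergence in continuous time for all bounded references. No assumption is made on how the active set switches. The convergence estimate also holds uniformly for small sampling steps, with any lag up to half the horizon. Examples show that the test ceases to be sufficient under coarse sampling or without the independence condition.

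**Key words.** receding horizon control, state constraints, invariant zeros, decay of sensitivity

**AMS subject classifications.** 49N10, 49K40, 93B45

## 1. Introduction.

Receding horizon control (RHC) replaces a long optimal control problem with a succession of short ones. Each short problem looks ahead for a time $N$, and its solution is applied for a time $L$, called the lag. A basic question is how quickly the resulting trajectory approaches the solution of the long problem as $N$ grows.

Xu and Anitescu [17] proved exponential convergence for discrete-time linear-quadratic tracking with path constraints and a sufficiently large lag. They assume uniform controllability of the system obtained by imposing the active constraints as equalities, both along the optimal trajectory and along a continuum of auxiliary ones. Later work covers lag one, nonlinear dynamics, forecast errors, and problems on graphs [7, 8, 9, 12, 13]. When inequality constraints are present, these general results still require uniform regularity of the active constraints along the solution. Such a hypothesis refers to the trajectory one is trying to approximate, and it can fail even for a scalar integrator with a ramp limit [7]. In continuous time, exponential sensitivity and turnpike estimates are known without inequality constraints [5, 15]. A turnpike theorem without an exponential rate covers saturated controls and a constant reference [4].

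We give a condition on the plant alone that decides exponential convergence for all bounded references. To treat continuous and sampled time together, let $h=0$ or let $1/h$ be a positive integer. For $h=0$, the symbols $\partial$ and $\int$ denote the usual derivative and integral. For $h>0$, all times lie in $h\mathbb Z$, and

$$\partial f(t)=\frac{f(t+h)-f(t)}h,\qquad \int_a^b f=h\sum_{a\le t<b}f(t).$$

The problem is

$$\min\quad \frac12\int_a^b \big[(x-d)^TQ(t)(x-d)+u^TRu\big]+\Phi(x(b)) \tag{1.1a}$$

$$\text{s.t.}\quad \partial x=Ax+Bu,\qquad x(a)=\xi\in\mathbb R^n, \tag{1.1b}$$

$$Ex+Hu\le\mathbf 1\quad\text{on }[a,b). \tag{1.1c}$$

Here a strictly feasible equilibrium has been moved to the origin, and the reference $d$ is bounded and measurable. The plant passes the *steady-state test* if, at every feasible point with $Ax+Bu=0$, the active set $I$ satisfies

$$\operatorname{rank}\begin{bmatrix}A-\mu\,\mathrm{Id}&B\\E_I&H_I\end{bmatrix}=n+|I|\qquad\text{whenever }\operatorname{Re}\mu=0. \tag{1.2}$$

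Only finitely many sets $I$ are involved, and linear programming finds them.

Our main results hold under controllability, independence of the constraints, and reachability (Assumptions 2.1, 2.3, and 3.1). None of these refers to an optimal trajectory.

* If the plant passes the test, the RHC error is at most $C(1+1/L)e^{-cN}$ for all small $h\ge0$ and all $L\le N/2$, once $N$ is large enough to make this bound at most one (Theorem 3.2).
* If it fails, then for $h=0$ every controller with preview $N$ has worst-case error at least $cN^{1-2n}$ (Theorem 3.4).

We also obtain exponential decay of sensitivity for bounded, not necessarily small, changes of the reference (Theorem 2.11). Unlike [17], we require a time-invariant plant and a small sampling step.

The main point is that a test at equilibria governs all motions. An optimal trajectory may never approach an equilibrium. It may pass through many active sets that violate (1.2), and it may have infinitely many junctions in finite time [11]. Our proof places the uncontrollable modes of all active sets in one finite-dimensional space with one flow. An undamped mode can then survive the switching only if it belongs to constraints that stay active throughout. Averaging the trajectory produces a steady state at which those constraints are active.

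We use three classical tools: the subspaces of geometric control theory [16], difference quotients [10], and exponentially weighted energy estimates [1]. The independence condition is a version of the usual one for state and mixed constraints [3]. Lemma 2.8 is an auxiliary regularity estimate; stronger regularity under independence conditions is studied in [2, 6].

Section 2 studies problem (1.1) and proves the sensitivity estimate. Section 3 treats the receding horizon strategy and the converse. Section 4 gives applications and counterexamples.

## 2. Path-constrained linear-quadratic problem.

Write $z=(x,u)$ and $P=[E\ \ H]$. Let $s(z)=\mathbf 1-Pz$ be the slack, and let $Z=\{z:s(z)\ge0\}$. A *trajectory* is a solution of $\partial x=Ax+Bu$ with locally square-integrable control. It is *feasible* if it takes values in $Z$. The components of a pair $v$ are denoted by $v_x$ and $v_u$. We set

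$$\|z\|_t^2=\int_t^{t+1}|z|^2,\qquad f^+(t)=f(t+h),$$

so that $\partial(fg)=f\,\partial g+(\partial f)g^+$. The following assumption is in force throughout.

ASSUMPTION 2.1. *The pair $(A,B)$ is controllable, $B$ has full column rank, and no row of $P$ is zero. The matrix $R$ is positive definite, and $Q(t)$ is measurable, bounded, and uniformly positive definite.*

The positive constants $C$ and $c$ may change from line to line. They depend only on $A,B,P,R$, the bounds on $Q$, and the parameters fixed in the statement. "Small $h$" means $0\le h\le h_0$, where $h_0>0$ has the same dependence.

Every trajectory satisfies

$$\sup_{[t,t+1]}|x|\le C\|z\|_t. \tag{2.1}$$

Controllability Gramians converge as $h\to0$. Hence, for small $h$, on any interval of length between 1 and 2 we can solve

$$\partial w_x=Aw_x+Bw_u+f,\qquad \sup|w|\le C\Big(|\xi_0|+|\xi_1|+\int|f|\Big), \tag{2.2}$$

with prescribed $f$ and prescribed end values $\xi_0,\xi_1$ of $w_x$.

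DEFINITION 2.2. *If $H_i\ne0$, constraint $i$ has order $r_i=0$, and we put $G_i=H_i$. Otherwise its order is the least $r_i\ge1$ for which $G_i=E_iA^{r_i-1}B$ is nonzero. An index set $I$ is regular if the rows $G_i$, $i\in I$, are linearly independent. A zero of $I$ is a number $\mu\in\mathbb C$ at which the matrix in (1.2) does not have full row rank.*

Controllability gives $r_i\le n$. A zero of $I$ is also a zero of every larger set. Define

$$P_i^lz=E_iA^lx\quad(0\le l<r_i),\qquad P_i^{r_i}z=E_iA^{r_i}x+G_iu.$$

Along a trajectory, $\partial^l(P_iz)=P_i^lz$ for $l\le r_i$.

ASSUMPTION 2.3. *A set $I$ is regular whenever some $z\in Z$ satisfies $s_i(z)=0$ for all $i\in I$ and $P_i^1z=0$ for all $i\in I$ with $r_i\ge1$.*

For constraints of order zero, this corresponds to the full row rank condition of [17, Definition 2.2]. It implies that the active set at a steady state is regular.

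### 2.1. Equality-constrained subsystems.

For a regular set $I$, let

$$V_I=\{x:E_iA^lx=0,\ i\in I,\ l<r_i\},\qquad U_I=\{z:P_i^lz=0,\ i\in I,\ l\le r_i\}.$$

If $z\in U_I$, then both $x$ and $Ax+Bu$ lie in $V_I$. Since $G_I$ has full row rank, there is a matrix $F_I$ with

$$U_I=\{(x,F_Ix+\nu):x\in V_I,\ \nu\in\ker G_I\}.$$

Trajectories in $U_I$ therefore form a linear system on $V_I$ with state matrix $A_I=(A+BF_I)|_{V_I}$ and input $\nu\in\ker G_I$. Let $\mathcal R_I\subset V_I$ be its reachable subspace.

We describe the uncontrollable modes in a way that allows different index sets to be compared. Let $\mathcal N_I$ be the space of sequences of row vectors $(\lambda_k,\eta_k)_{k\ge0}$, with each $\eta_k$ supported on $I$, such that

$$\lambda_{k+1}x-\lambda_k(Ax+Bu)=\eta_kPz\qquad\text{for all }z\text{ and }k. \tag{2.3}$$

The left shift $S$ preserves every $\mathcal N_I$, and

$$\mathcal N_I\cap\mathcal N_J=\mathcal N_{I\cap J}. \tag{2.4}$$

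LEMMA 2.4. *Let $I$ be regular.*

*(a) The rows $P_i^l$, $i\in I$, $l\le r_i$, are linearly independent.*

*(b) The map $(\lambda,\eta)\mapsto\lambda_0|_{V_I}$ is a bijection from $\mathcal N_I$ onto the annihilator of $\mathcal R_I$ in $V_I^*$. Moreover, $\lambda_1=\lambda_0A_I$ on $V_I$.*

*(c) The eigenvalues of $S$ on $\mathcal N_I$ are the zeros of $I$.*

*Proof.* Suppose $\sum\alpha^{il}P_i^l=0$. The control components give $\alpha^{i,r_i}=0$ for every $i$. The remaining relation involves only $x$. Replacing $x$ with $Ax+Bu$ gives $\sum\alpha^{il}P_i^{l+1}=0$. Repeating the argument proves (a).

Evaluating (2.3) on $U_I$ gives $\lambda_{k+1}=\lambda_kA_I$ on $V_I$ and $\lambda_kB\ker G_I=0$. Thus $\lambda_0$ annihilates $\mathcal R_I$.

Conversely, let $g\in V_I^*$ annihilate $\mathcal R_I$, and extend each $gA_I^k$ to a row vector $g_k$. A preimage of $g$ must have the form

$$\lambda_k=g_k+\sum_{i\in I}\sum_{l<r_i}\alpha_k^{il}E_iA^l.$$

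The functional $g_{k+1}x-g_k(Ax+Bu)$ vanishes on $U_I$, so it equals $\sum\gamma_k^{il}P_i^lz$ for some coefficients $\gamma_k^{il}$. Put $\alpha_k^{i,r_i}=0$. By (a), equation (2.3) is equivalent to

$$\alpha_k^{i,l-1}=\gamma_k^{il}+\alpha_{k+1}^{il}\quad(1\le l\le r_i),\qquad \eta_k^i=\gamma_k^{i0}+\alpha_{k+1}^{i0}.$$

Descending induction on $l$ gives exactly one solution. This proves (b).

Finally, a nonzero sequence $\mu^k(\lambda_0,\eta_0)$ satisfies (2.3) exactly when $(\lambda_0,\eta_0)$ is a left null vector of the matrix in (1.2). ∎

The next proposition joins trajectories across arbitrary switches of the index set. The individual sets may have imaginary zeros.

PROPOSITION 2.5. *Fix $\sigma_0>0$ and an integer $n_0\ge1$. Let $t_j=t_0+j\sigma$, $0\le j\le k$, where $\sigma\in[\sigma_0,2\sigma_0]$. Let $I_0,\dots,I_k$ be regular, and put $K_j=I_j\cap I_{j+1}$. Suppose that $K_j\cap\dots\cap K_{j+n_0}$ has no imaginary zero whenever $j+n_0<k$.*

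*For small $h$ and any $m_j\in V_{K_j}$, there are states $\zeta_j$ and trajectories $w^j$ on $[t_j,t_{j+1}]$, with values in $U_{K_j}$, such that*

$$w_x^j(t_j)=\zeta_j,\qquad w_x^j(t_{j+1})=\zeta_{j+1}-m_j,\qquad \sup|w^j|\le C\sum_i e^{-\gamma|t_i-t_j|}|m_i|.$$

*The constants $C,\gamma>0$ do not depend on $k$ or on the sequence of sets.*

*Proof.* Let $\mathcal N$ be the sum of the spaces $\mathcal N_I$ over all regular $I$. It is finite-dimensional by Lemma 2.4. Put $Y=\mathcal N^*$, and let $Y_I\subset Y$ be the annihilator of $\mathcal N_I$. Each $Y_I$ is invariant under $S^*$. For $x\in\mathbb R^n$, let $[x]\in Y$ be the functional $(\lambda,\eta)\mapsto\lambda_0x$. Lemma 2.4(b) gives three facts.

1. For each $y\in Y$, some $\zeta\in V_I$ satisfies $[\zeta]\equiv y\pmod{Y_I}$ and $|\zeta|\le C|y|$.
2. A state $x\in V_I$ lies in $\mathcal R_I$ if and only if $[x]\in Y_I$.
3. For $x\in V_I$, we have $[A_Ix]\equiv S^*[x]\pmod{Y_I}$.

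Let $\Psi$ be the flow of $\partial y=S^*y$ over time $\sigma$. We first solve

$$y_{j+1}\equiv\Psi y_j+[m_j]\pmod{Y_{K_j}},\qquad |y_j|\le C\sum_i e^{-\gamma|t_i-t_j|}|m_i|. \tag{2.5}$$

By superposition, assume that only $m_i$ is nonzero. Write $[m_i]=y^-+y^++y^0$, where the three parts belong to the eigenvalues of $S^*$ with negative, positive, and zero real part. We treat them separately.

For $y^-$, take $y_j=\Psi^{j-i-1}y^-$ when $j>i$ and zero otherwise. For $y^+$, take $y_j=-\Psi^{j-i-1}y^+$ when $j\le i$ and zero otherwise. Both sequences decay exponentially, uniformly for small $h$.

For $y^0$, the forward formula suffices if $i+n_0\ge k$, since at most $n_0$ steps remain. Otherwise put $K=K_i\cap\dots\cap K_{i+n_0}$. By Lemma 2.4(c), $S$ has no imaginary eigenvalue on $\mathcal N_K$. Hence $y^0$ annihilates $\mathcal N_K$, and (2.4) gives

$$y^0\in Y_K=Y_{K_i}+\dots+Y_{K_{i+n_0}}.$$

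Write $y^0=\sum_{l=0}^{n_0}g_l$ with $g_l\in Y_{K_{i+l}}$. There are finitely many such tuples of subspaces, so we can arrange $|g_l|\le C|y^0|$. Take $y_j=0$ for $j\le i$ and

$$y_j=\Psi^{j-i-1}\sum_{l\ge j-i}g_l\qquad(j>i).$$

The residual in (2.5) at step $j=i+l$ is $-\Psi^lg_l\in Y_{K_j}$, and $y_j=0$ for $j>i+n_0$. This solves (2.5).

Now use fact 1 to choose $\zeta_j\in V_{I_j}$ with $[\zeta_j]\equiv y_j\pmod{Y_{I_j}}$. For $I=I_j$ and $I=I_{j+1}$, we have $V_I\subset V_{K_j}$ and $Y_I\subset Y_{K_j}$. By fact 3, the motion $\partial x=A_{K_j}x$ from $\zeta_j$ ends at a state $\zeta'$ with $[\zeta']\equiv\Psi y_j\pmod{Y_{K_j}}$. Fact 2 and (2.5) then give

$$\zeta_{j+1}-m_j-\zeta'\in\mathcal R_{K_j}.$$

An input in $\ker G_{K_j}$ produces this displacement in time $\sigma$. The Gramian on $\mathcal R_{K_j}$ is uniformly invertible for small $h$, which gives the bound. ∎

### 2.2. Inequality-constrained problem.

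We next show that the nearly active sets of (1.1) satisfy the hypotheses of Proposition 2.5.

DEFINITION 2.6. *Fix $D>0$ and an integer $\tau\ge1$. Let $X_\tau$ be the set of states that can be steered to the origin by a feasible trajectory on $[0,\tau]$ with $\int_0^\tau|z|^2\le\tau$. The data are bounded by $D$ if $|d|\le D$ and $\Phi:\mathbb R^n\to[0,\infty]$ is convex and lower semicontinuous with $\Phi(0)\le D$. A plan is the solution of (1.1) for such data, with $\xi\in X_\tau$ and $b-a\ge\tau+1$.*

Plans exist and are unique by strong convexity. The definition allows a free endpoint, a quadratic terminal cost, or the terminal constraint $x(b)=0$. For a plan $z$, write

$$\mathcal G_z(v)=\int_a^b\big[(x-d)^TQv_x+u^TRv_u\big].$$

LEMMA 2.7. *Fix $D$ and $\tau$. For small $h$, every plan $z$ on $[a,b]$ has the following properties.*

*(a) $\|z\|_t\le C$ for $a\le t\le b-1$.*

*(b) Let $v$ be a trajectory with $v_x(a)=0$ and $v_x(b)=\xi'-x(b)$, where $\Phi(\xi')<\infty$. Let $J$ be a union of $k$ unit intervals in $[a+\tau,b]$, and let $\varepsilon\ge0$. If $Pv\le2s(z)+\varepsilon\mathbf 1$ on $J$ and $Pv\le2s(z)$ elsewhere, then*

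$$\mathcal G_z(v)+\Phi(\xi')-\Phi(x(b))\ge-Ck\varepsilon.$$

*Proof.* See Appendix A.1. ∎

LEMMA 2.8. *Fix $D$ and $\tau$. There is $M$ such that, for small $h$, every plan satisfies*

$$|z(t)|\le M,\qquad |z(t)-z(t')|\le M|t-t'|^{1/2} \tag{2.6}$$

*on $[a+\tau+4,b-4]$, after modification on a null set if $h=0$.*

*Proof.* See Appendix A.2. ∎

LEMMA 2.9. *Let Assumption 2.3 and the steady-state test hold, and fix $M$. There are $\sigma_0\in(0,1/16]$ and $n_0$ with the following property for small $h$. Let $\bar z$ be a feasible trajectory satisfying (2.6) on $[t_0-1,t_k+1]$, where $t_j=t_0+j\sigma$ and $\sigma\in[\sigma_0,2\sigma_0]$. Then there are sets $I_j$ satisfying the hypotheses of Proposition 2.5 and*

$$s_i(\bar z)\ge\sqrt\sigma\quad\text{on }[t_j,t_{j+1}]\qquad\text{for }i\notin K_j. \tag{2.7}$$

*Proof.* Let $C_1$ be a bound, supplied by (2.6), on the Hölder constants of the slacks. Set

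$$I_j=\{i:s_i(\bar z(t_j))\le(1+C_1)\sqrt\sigma\}.$$

Then (2.7) holds. Consider the functions

$$\Gamma_I(z)=\sum_{i\in I}s_i(z)+\sum_{i\in I,\ r_i\ge1}|P_i^1z|,\qquad \Gamma_I'(z)=\sum_{i\in I}s_i(z)+|Ax+Bu|.$$

If $I$ is not regular, $\Gamma_I$ does not vanish on $Z$, by Assumption 2.3. If $I$ has an imaginary zero, $\Gamma_I'$ does not vanish on $Z$, by the test. These finitely many nonvanishing functions have a common lower bound $c_0>0$ on $Z\cap\{|z|\le M\}$.

Let $i\in I_j$ with $r_i\ge1$. The function $f=s_i(\bar z)$ is nonnegative, and $\partial f=-P_i^1\bar z$ is Hölder continuous. For $0<\theta\le1$,

$$0\le f(t_j\pm\theta)\le f(t_j)\pm\theta\,\partial f(t_j)+C\theta^{3/2}.$$

Taking $\theta\in[\sigma^{1/3},2\sigma^{1/3}]$ gives $|\partial f(t_j)|\le C\sigma^{1/6}$. Thus $\Gamma_{I_j}(\bar z(t_j))\le C\sigma^{1/6}$, and $I_j$ is regular if $\sigma_0$ is small.

Next let $K=K_j\cap\dots\cap K_{j+n_0}$, and let $\hat z$ be the mean of $\bar z$ over $[t_j,t_{j+n_0+1}]$. Then $\hat z\in Z$ and $|\hat z|\le M$. Integrating the dynamics gives

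$$\Gamma_K'(\hat z)\le C\sqrt\sigma+\frac{2M}{n_0\sigma}.$$

This is below $c_0$ if we first take $\sigma_0$ small and then $n_0$ large. Hence $K$ has no imaginary zero. ∎

We can now multiply the difference of two trajectories by a slowly varying weight and repair the dynamics without disturbing the constraints.

PROPOSITION 2.10. *Let Assumption 2.3 and the steady-state test hold, and fix $M$. There are $C,\gamma,\beta_0>0$ such that the following holds for small $h$ and $0<\beta\le\beta_0$. Let $z,z'$ be feasible trajectories satisfying (2.6) on $[p-1,q+2]$, and put $\delta=z'-z$. Let $\chi:\mathbb R\to(0,1]$ be smooth with*

$$\Omega:=\max_{1\le l\le n}|\partial^l\chi|\le\beta\chi.$$

*Then there is a trajectory $v$ on $[p,q]$ such that*

$$-2s(z')\le Pv\le2s(z), \tag{2.8a}$$

$$\int_p^q\chi^{-1}|v-\chi\delta|^2\le C\beta^2\int_p^{q+1}\chi|\delta|^2, \tag{2.8b}$$

$$|v_x(t)-\chi(t)\delta_x(t)|\le C\sup_{t'}e^{-\gamma|t-t'|}\Omega(t'). \tag{2.8c}$$

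*Proof.* Apply Lemma 2.9 to $\bar z=(z+z')/2$, with $t_0=p$ and $t_k\in[q,q+\sigma)$. We may assume $\sigma+nh\le1$. Put

$$\omega_j=\|\delta\|_{t_j}\sup_{[t_j,t_{j+1}]}\Omega,\qquad f_i=\chi P_i\delta.$$

For $l\le r_i$, Leibniz's rule gives

$$\partial^lf_i=\chi P_i^l\delta+\rho_i^l,\qquad \rho_i^l(t)=\sum_{m=1}^l\binom lm\partial^m\chi(t)\,P_i^{l-m}\delta(t+mh).$$

The remainder involves only $\delta_x$. By (2.1), $|\rho_i^l|\le C\omega_j$ on $[t_j,t_{j+1}]$.

At each node, let $\xi_j$ be the point nearest to $\chi(t_j)\delta_x(t_j)$ that satisfies

$$E_iA^l\xi_j=\partial^lf_i(t_j)\qquad(i\in I_j,\ l<r_i).$$

It exists by Lemma 2.4(a). At both ends of the $j$th cell, these adjustments are at most $C\omega_j$.

On that cell, write $K=K_j$ and let $G_K^\dagger$ be a right inverse of $G_K$. Start a trajectory $v^j$ at $\xi_j$ with the feedback

$$v_u^j=\chi\delta_u+G_K^\dagger\Big(\rho_i^{r_i}-E_iA^{r_i}(v_x^j-\chi\delta_x)\Big)_{i\in K}.$$

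Then $P_i^{r_i}v^j=\partial^{r_i}f_i$ for $i\in K$. Integrating from the initial values gives $P_i^lv^j=\partial^lf_i$ for every $l\le r_i$. Gronwall's inequality gives $|v^j-\chi\delta|\le C\omega_j$. Consequently

$$m_j:=v_x^j(t_{j+1})-\xi_{j+1}\in V_{K_j},\qquad |m_j|\le C\omega_j.$$

Take $w^j$ from Proposition 2.5. The piece $v^j+w^j$ runs from $\xi_j+\zeta_j$ to $\xi_{j+1}+\zeta_{j+1}$, so the pieces form a trajectory $v$. On the $j$th cell,

$$P_iv=\chi P_i\delta\quad(i\in K_j),\qquad |v-\chi\delta|\le C\sum_l e^{-\gamma|t_l-t_j|}\omega_l. \tag{2.9}$$

This gives (2.8c), with $\gamma$ halved.

We have $\chi(t)\le e^{2\beta|t-t'|}\chi(t')$ and $\omega_l\le C\beta\chi(t_l)\|\delta\|_{t_l}$. For $\beta\le\gamma/4$, divide the bound in (2.9) by $\chi(t_j)^{1/2}$ and apply Young's convolution inequality. This proves (2.8b). The same estimates give $|v-\chi\delta|\le C\beta\chi$.

For small $\beta$, we conclude that

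$$|P_i(v-\chi\delta)|\le\chi\,(s_i(z)+s_i(z'))\qquad\text{for every }i.$$

Indeed, the left side vanishes for $i\in K_j$, and (2.7) applies otherwise. Since $P\delta=s(z)-s(z')$, (2.8a) follows. ∎

THEOREM 2.11. *Let Assumptions 2.1 and 2.3 and the steady-state test hold. Fix $D$ and $\tau$. Let $z,z'$ be plans with references $d,d'$, defined on intervals whose intersection is $[a,b]$. For small $h$ and $a\le t\le b-1$,*

$$\|z'-z\|_t^2\le C\Big(e^{-c(t-a)}+e^{-c(b-t)}+\int_a^b e^{-c|t'-t|}|d'(t')-d(t')|^2dt'\Big). \tag{2.10}$$

*If $d=d'$, the first term can be omitted when the plans have the same initial time and state. The second can then be omitted when they have the same final time and terminal cost.*

*Proof.* Put $\delta=z'-z$, $a_1=a+\tau+5$, and $b_1=b-6$. Both plans satisfy (2.6) on $[a_1-1,b_1+2]$. If $d=d'$ and both ends agree, the plans coincide. Otherwise choose an interval $[p,q]$, a weight $\chi$, and end factors $\alpha_\pm$ as in the table. Here $\bar t=(p+q)/2$, and $\kappa\in(0,1]$ is a small constant.

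| Case | $[p,q]$ | $\chi(t')$ | $(\alpha_-,\alpha_+)$ |
|---|---|---|---|
| general | $[a_1,b_1]$ | $\operatorname{sech}(\kappa(t'-t))$ | $(0,0)$ |
| $d=d'$, same start | $[\max(a_1,t+1),b_1]$ | $(1+e^{\kappa(t'-\bar t)})^{-1}$ | $(1,0)$ |
| $d=d'$, same end | $[a_1,\min(b_1,t)]$ | $(1+e^{-\kappa(t'-\bar t)})^{-1}$ | $(0,1)$ |

If $t$ is within a fixed distance of an end whose term is retained, the claim follows from Lemma 2.7(a). We may therefore assume $p<q$ and, in the general case, $[t,t+1]\subset[p,q]$.

Proposition 2.10 applies with $\beta=C\kappa$ and gives a trajectory $v$. Put $\varepsilon=\chi(p)+\chi(q)$ in the general case and $\varepsilon=e^{-\kappa(q-p)/2}$ in the other two. In those two cases $\Omega(t')\le Ce^{-\kappa|t'-\bar t|}$. For $\kappa\le\gamma$, (2.8c) gives in all cases

$$|v_x(p)-\alpha_-\delta_x(p)|+|v_x(q)-\alpha_+\delta_x(q)|\le C\varepsilon.$$

Extend $v$ by $\alpha_-\delta$ to the left and by $\alpha_+\delta$ to the right. A zero factor means extension by zero. Remove the two jumps by corrections (2.2) of size $C\varepsilon$ on $[p-1,p]$ and $[q,q+1]$. Call the resulting trajectory $V$.

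By (2.8a), Lemma 2.7(b) applies to $z$ with direction $V$ and to $z'$ with direction $-V$. When we add the two inequalities, the terminal terms vanish or cancel. With $W=\operatorname{diag}(Q,R)$, we obtain

$$\int\delta^TWV\le\int(d'-d)^TQV_x+C\varepsilon. \tag{2.11}$$

Let $\hat\chi$ equal $\chi$ on $[p,q)$ and $\alpha_\pm$ on the two sides, and put $\mathcal E=\int_a^b\hat\chi|\delta|^2$. Then $\int_p^{q+1}\chi|\delta|^2\le\mathcal E+C\varepsilon$. By (2.8b) and the Cauchy–Schwarz inequality, (2.11) yields

$$c\,\mathcal E-C\kappa(\mathcal E+\varepsilon)\le C\Big(\int_p^q\chi|d'-d|^2\Big)^{1/2}(\mathcal E+\varepsilon)^{1/2}+C\varepsilon.$$

These constants do not depend on $\kappa$. Fixing $\kappa$ small gives

$$\mathcal E\le C\varepsilon+C\int_p^q\chi|d'-d|^2.$$

Since $\hat\chi\ge1/2$ on $[t,t+1)$, all three claims follow. ∎

## 3. Lag L receding horizon strategy.

Let $z^*$ solve (1.1) on $[0,T]$ from $x_0$. Fix $N\le T$ and $0<L\le N/2$. In this section, $t_j=jL$ and $b_j=\min(t_j+N,T)$.

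At time $t_j$, the strategy solves (1.1) on $[t_j,b_j]$ from the current state. If $b_j<T$, it uses any terminal cost allowed by Definition 2.6 and applies the solution until $t_{j+1}$. If $b_j=T$, it uses the true terminal cost and applies the whole solution. Denote the resulting trajectory by $\tilde z$.

To keep these problems feasible, we assume that a state with a long bounded feasible future can be returned to the origin.

ASSUMPTION 3.1. *For every $M$ there is $\tau$ such that, for small $h$, every feasible trajectory on $[0,\tau]$ with $\|z\|_t\le M$ for $0\le t\le\tau-1$ starts in $X_\tau$.*

THEOREM 3.2. *Let Assumptions 2.1, 2.3, and 3.1 hold, and suppose the plant passes the steady-state test. For every $D$ and $\tau_0$, there are $C,c,h_0>0$ with the following property. Let $0\le h\le h_0$ and $x_0\in X_{\tau_0}$, and let the reference and all terminal costs be bounded by $D$. If $N\le T$, $0<L\le N/2$, and*

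$$\varepsilon:=C(1+1/L)e^{-cN}\le1,$$

*then every receding horizon problem is feasible, and*

$$\|\tilde z-z^*\|_t\le\varepsilon\qquad(0\le t\le T-1).$$

*Proof.* By Lemma 2.7(a), choose $M$ with $\|z^*\|_t\le M-1$. Take $\tau\ge\tau_0$ from Assumption 3.1. Enlarging $C$ ensures $N\ge8(\tau+1)$.

Let $y^j$ be the closed-loop trajectory up to $t_j$, followed by the $j$th solution. Suppose that the states at $t_0,\dots,t_j$ lie in $X_\tau$, so that the first $j+1$ solutions are plans. We claim that

$$\|y^j-z^*\|_t\le\varepsilon \tag{3.1}$$

for $0\le t\le t_j+5N/8$ if $b_j<T$, and for $0\le t\le T-1$ if $b_j=T$.

Given such a $t$, let $i\le j$ be the largest index with $t_i\le t-N/8$. Take $i=0$ if there is none. Unless $b_i=T$, we have $t-t_i\le5N/8$, and therefore $b_i-t\ge3N/8$. Apply Theorem 2.11 to the $i$th plan and $z^*$. Each end either is at distance at least $N/8$ from $t$ or has matching data. Thus $\|y^i-z^*\|_t\le Ce^{-cN}$.

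For $i\le k<j$, the trajectories $y^k$ and $y^{k+1}$ agree before $t_{k+1}$. By the principle of optimality, from $t_{k+1}$ onward they are plans with the same initial time and state. Since $b_k-\max(t,t_{k+1})\ge3N/8$, Theorem 2.11 gives

$$\|y^{k+1}-y^k\|_t\le Ce^{-cN}.$$

This difference can be nonzero only if $t-N/8<t_{k+1}<t+1$. There are at most $1+(N/8+1)/L$ such indices. Summing, and decreasing $c$ to absorb the factor $N$, proves (3.1). The constants do not depend on $j$.

If $b_j<T$, then $t_{j+1}+\tau\le t_j+5N/8$. By (3.1), the local norms of $y^j$ on $[t_{j+1},t_{j+1}+\tau]$ are at most $M$. Assumption 3.1 places the state at $t_{j+1}$ in $X_\tau$, which continues the induction. For the last index, $y^j=\tilde z$. ∎

By (2.1), the states converge uniformly in time. Replanning at every sample corresponds to $L=h$ and adds only $O(\log(1/h))$ to the horizon needed for a given accuracy.

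We turn to the converse. The next lemma is also used in Section 4. Its constants may depend on $h$.

LEMMA 3.3. *Fix $h$ and $k\ge0$. Suppose that on $[0,\infty)$ there are a feasible trajectory $z$, a row function $\eta\ge0$ with $\eta s(z)=0$, and a trajectory $\psi$ with $\psi_x(0)=0$. Suppose also that, for some complex row vector $\lambda$,*

*(a) $z$, $\partial u$, $\eta$, and $\partial(\eta H)$ are bounded;*

*(b) $|\psi(t)|\le C(1+t)^k$ and $|P_i\psi(t)|\le C(1+t)^ks_i(z(t))$ for all $i$;*

*(c) $|\lambda\psi_x(T)|=1$ for $T\ge2$, and every feasible trajectory $z+\delta$ satisfies*

$$|\lambda\delta_x(T)|\le|\lambda\delta_x(2)|+C_0\int_2^T\eta\,s(z+\delta).$$

*Then there are $D$, $c>0$, and a reference bounded by $D$ with the following property. For every $T\ge3$, there are two quadratic terminal costs bounded by $D$ whose optimal states on $[0,T]$, started from $x(0)$, differ at time 2 by at least $cT^{-2k-1}$.*

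*Proof.* Let $B^\dagger$ be a left inverse of $B$, and put $\pi=-(u^TR+\eta H)B^\dagger$. Write $\pi^-(t)=\pi(t-h)$, with $\pi(-h)=\pi(0)$. Define $d$ and $d_T$ by

$$(x-d)^TQ=-(\partial\pi^-+\pi A+\eta E),\qquad d_T=x(T)-\pi^-(T)^T.$$

Both are bounded by (a). Take $\Phi(x)=\frac12|x-d_T|^2$, and let $J$ be the cost (1.1a). For any trajectory $\delta$ with $\delta_x(0)=0$, integration by parts gives

$$J(z+\delta)-J(z)=\int_0^T\eta\,s(z+\delta)+\frac12\int_0^T\delta^TW\delta+\frac12|\delta_x(T)|^2. \tag{3.2}$$

Hence $z$ is optimal.

Multiply $\lambda$ by a unimodular number so that $\lambda\psi_x(T)=1$. Replace $d_T$ with $d_T+C_0^{-1}\operatorname{Re}\lambda^T$. This subtracts $C_0^{-1}\operatorname{Re}\lambda\delta_x(T)$ from (3.2).

Let $\theta=cT^{-2k-1}$ with $c$ small. By (b), $z+\theta\psi$ is feasible on $[0,T]$ and $\eta\,s(z+\theta\psi)=0$. For the new terminal cost, it improves on $z$ by at least

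$$\theta/C_0-C\theta^2T^{2k+1}\ge\theta/(2C_0).$$

By (3.2) and (c), a feasible $z+\delta$ improves on $z$ by at most $|\lambda\delta_x(2)|/C_0$. The new optimum therefore has $|\lambda\delta_x(2)|\ge\theta/2$. ∎

THEOREM 3.4. *Let Assumptions 2.1, 2.3, and 3.1 hold, let $h=0$, and suppose the plant fails the steady-state test. There are $D$, $\tau$, $c>0$, a state $x_0\in X_\tau$, and a reference bounded by $D$ with the following property. For every $N\ge1$ and $T=N+3$, there are two terminal costs bounded by $D$ such that any controller that does not know the terminal cost before time $T-N$ has state error at least $cN^{1-2n}$ at time 2 for one of them.*

*Proof.* Let $z_s$ be a steady state whose active set $I$ has an imaginary zero $\mu$. The set $I$ is regular. Let $(\lambda,\nu)$ be a corresponding left null vector, with $\nu$ supported on $I$. Along every trajectory $\delta$,

$$\partial(\lambda\delta_x)=\mu\lambda\delta_x-\nu P\delta. \tag{3.3}$$

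By Lemma 2.4, $\lambda|_{V_I}$ is a nonzero left eigenvector of $A_I$. Hence there is a real vector $\xi$ with $|\lambda\xi|=1$ in the sum of the generalized eigenspaces of $A_I$ for $\mu$ and $\bar\mu$. For $t\ge1/2$, put $\psi_x=e^{tA_I}\xi$ and $\psi_u=F_I\psi_x$. On $[0,1/2]$, connect the origin to this trajectory with a bounded control. Then $|\psi|\le C(1+t)^{n-1}$, and $P_I\psi=0$ for $t\ge1/2$.

Choose a smooth function $f$ that is positive for $t<1$ and zero for $t\ge1$. Since $G_I$ has full row rank, backward integration gives a smooth trajectory $\psi^0$ that vanishes for $t\ge1$ and has $P_i^{r_i}\psi^0=-\partial^{r_i}f$ for $i\in I$. Thus $P_i\psi^0=-f$ for $i\in I$.

For small $\theta>0$, the trajectory $z=z_s+\theta\psi^0$ is feasible. Its slacks outside $I$ are bounded away from zero, and so are all its slacks on $[0,1/2]$. By Assumption 3.1, it starts in some $X_\tau$.

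Let $\eta$ be the indicator row of $I$, multiplied by a smooth nonnegative function equal to zero on $[0,1]$ and to one on $[2,\infty)$. Conditions (a) and (b) of Lemma 3.3 hold with $k=n-1$. For $t\ge2$ and $i\in I$, we have $P_i\delta=-s_i(z+\delta)$, so (3.3) gives (c).

The controller produces the same state at time 2 for both terminal costs of Lemma 3.3. For one of them, its error is at least half the distance between the two optimal states. ∎

## 4. Examples.

### 4.1. Production cost model.

Consider any number of generators, with $\partial x=u$ and box constraints on the outputs $x$ and the ramp rates $u$. The quadratic costs may couple the generators. After a shift of the origin, the model of [17, Section 4] has this form with $n=1$ and $h=1$.

In Assumption 2.3, a capacity bound forces the corresponding ramp rate to be zero, so it never occurs together with that generator's ramp bound. The assumption therefore holds. Moving along a straight line to the origin gives Assumption 3.1. At a steady state only capacity bounds are active, and the matrix in (1.2) has full row rank for every $\mu$. Thus RHC converges exponentially for every bounded demand when $h$ is small.

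The threshold $h_0$ must depend on the size of the demand. Take $n=1$, $|x|\le1$, $|u|\le1$, and any fixed $h\in(0,1/2]$. Let $x(0)=u(0)=0$ and $u(jh)=(-1)^j$ for $j\ge1$. Let $\eta$ indicate the active ramp bound. Put $\psi_u(0)=1/h$, $\psi_u=0$ afterward, and $\lambda=1$. Since $|\delta_u|=\eta\,s(z+\delta)$ for $t\ge h$, Lemma 3.3 applies with $k=0$. A reference of size $O(1/h)$ then forces an error of at least $c/N$. An alternating example of this kind appears in [7].

### 4.2. Saturated inputs.

Suppose that the only constraints are box bounds on $u$ and that $A$ has no eigenvalue with positive real part. Assumption 2.3 is immediate.

For such a controllable system, every state can be steered to the origin in finite continuous time with controls in any given neighborhood of zero [14, Section 3.6]. Apply this, with half the box, to the vertices of a simplex containing a given ball. For small $h>0$, average the controls over the sampling intervals and remove the $O(h)$ endpoint error by (2.2). Convex combinations give Assumption 3.1.

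Hence, in continuous time, RHC converges exponentially for all bounded data if and only if the unsaturated inputs control all imaginary-axis modes at every steady state.

For a single input, this holds exactly when $A$ is Hurwitz or singular. Indeed, if $A$ is singular, controllability forces $u=0$ at every steady state. If $A$ is invertible, a saturated steady state exists, and its zeros are the eigenvalues of $A$. Thus an undamped oscillator fails the test, while the same oscillator together with an integrator passes it.

### 4.3. State constraints of high order.

Let $\partial^ny=u$ with $x=(y,\dots,\partial^{n-1}y)$ and $|y|\le1$. Each bound is regular and has $V_I=\{0\}$, so it has no zeros by Lemma 2.4. Multiplying $y$ by a smooth cutoff gives Assumption 3.1. Theorem 3.2 therefore applies for every $n$.

Adding a bound on $u$ violates Assumption 2.3 when $n\ge2$. The following variant covers that case.

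PROPOSITION 4.1. *Suppose that, for $h=0$, every bounded feasible trajectory on $\mathbb R$ with continuous control meets a point whose active set is regular and has no zeros. Then Theorems 2.11 and 3.2 hold with this condition in place of Assumption 2.3 and the steady-state test.*

*Proof.* It suffices to prove (2.8). Put $\bar z=(z+z')/2$. There are an integer $T_0$ and $\sigma_0>0$ such that, for small $h$, every window of length $T_0$ contains a cell of length in $[\sigma_0,2\sigma_0]$ with the following property: on that cell, all slacks of $\bar z$ outside some regular set $K$ without zeros are at least $\sigma_0$. Otherwise, (2.6) and the Arzelà–Ascoli theorem would give a trajectory on $\mathbb R$ that contradicts the hypothesis.

Divide $[p,q]$ into such windows and a shorter remainder, and select one cell in each window. Let $\tilde\chi$ agree with $\chi$ at the ends of the windows. Let it change smoothly and monotonically in the middle third of each selected cell and be constant elsewhere. We can arrange that

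$$|\tilde\chi(t)-\chi(t)|+\max_{1\le l\le n}|\partial^l\tilde\chi(t)|\le C\sup_{|t'-t|\le 2T_0}\Omega(t').$$

Outside the selected cells, put $v=\tilde\chi\delta$. On a selected cell, construct $v^j$ as in Proposition 2.10, with weight $\tilde\chi$ and with $\xi=\tilde\chi\delta_x$ at both ends. The mismatch lies in $V_K$, which equals $\mathcal R_K$ by Lemma 2.4. It can therefore be removed within the cell by a trajectory in $U_K$. On this cell, $P_Kv=\tilde\chi P_K\delta$, and $|v-\tilde\chi\delta|$ is at most $C\|\delta\|_{t_j}$ times the local supremum of $\Omega$. The estimates (2.8) follow as before. ∎

Now bound each of $y,\partial y,\dots,\partial^ny$ in absolute value. Suppose that, along a trajectory on $\mathbb R$ with continuous control, some bound of derivative order $l\ge1$ is active at every time. For each such bound, take the closure of the interior of its contact set. These finitely many closed sets cover $\mathbb R$. On the set belonging to order $l$, the derivative $\partial^ly$ equals its nonzero bound and the higher derivatives up to order $n$ vanish. The sets are therefore disjoint, so one of them is $\mathbb R$. This contradicts the bound on $y$.

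Hence at some time only a bound on $y$ can be active, and Proposition 4.1 gives Theorem 2.11 for every $n$. For $n=2$, Assumption 3.1 also holds: brake as hard as possible until rest, and then move slowly to the origin. Thus Theorem 3.2 covers the double integrator with position, velocity, and acceleration bounds.

### 4.4. Dependent constraints.

Assumption 2.3 cannot simply be dropped. Let $h=0$ and $\partial x=u\in\mathbb R^3$, with $|u_1|+|u_2|+|u_3|\le1$. No constraint is active at a steady state, so the test is passed. Assumption 3.1 also holds.

Let $u$ move linearly from zero to a vertex of the equatorial square $u_3=0$ during $[0,1]$. Afterward, let it circle that square with symmetric timing, pausing at each vertex. Then $x$ is bounded. Along each edge, let $\eta$ put weight $1/2$ on the two adjacent facets, and interpolate these weights linearly during the pauses. Multiply $\eta$ by a smooth nonnegative function equal to zero on $[0,1]$ and to one on $[2,\infty)$.

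For $t\ge2$, every feasible $z'$ satisfies $\eta\,s(z')\ge|u_3'|$. Take $\lambda=(0,0,1)$, and let $\psi_u=(0,0,2)^T$ on $[0,1/2]$ and zero afterward. Lemma 3.3 applies with $k=0$, so the worst-case error is at least $c/N$.

## 5. Conclusions.

For a controllable time-invariant plant satisfying the independence and reachability assumptions, a rank test at the feasible steady states decides whether continuous-time RHC converges exponentially for all bounded data. When the test is passed, no controllability hypothesis along optimal trajectories is needed, and the estimate persists under fast sampling with replanning at every sample. When it fails, no controller with the same preview converges faster than a power of the horizon in the worst case.

The proof uses time invariance both for the regularity of the controls and for the averaging step, so it does not cover general time-varying or nonlinear plants. We have not estimated the constants or the sampling threshold explicitly. A complete criterion for dependent constraints would also have to account for motions such as the cycle in Section 4.4.

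## Appendix A. Proofs of results in Section 2.

### A.1. Proof of Lemma 2.7.

Suppose a trajectory $v$ satisfies $v_x(a)=0$ and $Pv\le\kappa s(z)$ for some constant $\kappa$. Suppose also that $v_x(b)=\sum_l\theta_l(\xi_l-x(b))$, with $\theta_l\ge0$ and $\Phi(\xi_l)<\infty$. Then $z+\theta v$ is feasible for small $\theta>0$. Optimality and the convexity of $\Phi$ give

$$\mathcal G_z(v)+\sum_l\theta_l\big(\Phi(\xi_l)-\Phi(x(b))\big)\ge0. \tag{A.1}$$

Let $z^0$ steer $x(a)$ to the origin as in Definition 2.6, and extend it by zero after $a+\tau$. Put $M=1+\sup|x|$. For $t_0\in[a+\tau,b]$ and $\alpha\in(0,1]$, define

$$\chi(t)=\exp\big(-\alpha|\max(t,a+\tau)-t_0|/M\big).$$

The pair $\chi(z^0-z)$ satisfies the dynamics before $a+\tau$. Afterward its defect is $-(\partial\chi)x^+$, which has size at most $C\alpha\chi$.

Divide $[a+\tau,b]$ into intervals of length between 1 and 2. On each, cancel the defect by (2.2) with zero end values. The resulting correction $w$ satisfies $|w|\le C\alpha\chi$. Fix $\alpha$, independently of $M$, so that $|w|\le\chi$ and $|P_iw|\le\chi/2$ for all $i$. Then $y=\chi(z^0-z)+w$ is a trajectory with $y_x(a)=0$ and $y_x(b)=-\chi(b)x(b)$, and

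$$Py\le s(z)\ \text{ on }[a,b),\qquad Py\le s(z)-\tfrac12\chi\mathbf 1\ \text{ on }[a+\tau,b). \tag{A.2}$$

The integrand of $\mathcal G_z(y)$ is at most $\chi\,(-c|z|^2+C+C|z^0|^2)$. Moreover, $\int\chi\le CM$ and $\Phi(0)-\Phi(x(b))\le D$. Thus (A.1) gives

$$0\le\mathcal G_z(y)+\chi(b)\big(\Phi(0)-\Phi(x(b))\big)\le CM-c\int_a^b\chi|z|^2. \tag{A.3}$$

With $t_0=\max(t,a+\tau)$, we have $\chi\ge1/3$ on $[t,t+1]$. Hence $\|z\|_t^2\le CM$ for every $t$. By (2.1), $M^2\le CM$, which proves (a).

For (b), let $y^1,\dots,y^k$ be the directions just constructed, with $t_0$ at the left endpoints of the unit intervals that form $J$. By (A.2), inequality (A.1) applies to $v+6\varepsilon\sum_ly^l$. By (A.3) and (a), each added direction contributes at most $C\varepsilon$, including its terminal term. This proves (b). ∎

### A.2. Proof of Lemma 2.8.

Translate a unit interval in $[a+\tau+4,b-4]$ to $[0,1]$. Let $\phi_0$ be a smooth function with values in $[0,1]$ that equals one on $[0,1]$ and is supported in $[-1,2]$. Put $\phi=\phi_0^2$. Take $\theta=h$ if $h>0$, and any $\theta\in(0,1]$ if $h=0$. Define

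$$\Delta z=z(\cdot+\theta)-z,\qquad y=\phi\,\Delta z,\qquad v^0=y-y(\cdot-\theta),\qquad m^2=\int\phi|\Delta z|^2.$$

Writing $s(t)=s(z(t))$, we have

$$Pv^0(t)=\phi(t)\big(s(t)-s(t+\theta)\big)+\phi(t-\theta)\big(s(t)-s(t-\theta)\big)\le2s(t).$$

The defect of $v^0$ in the dynamics is $g-g(\cdot-\theta)$, where $g=(\partial\phi)(\Delta x)^+$.

By Lemma 2.7(a), the $L^2$ norms of $\Delta x$ and $\Delta z$ on $[-3,3]$ are at most $C\theta$ and $C$, respectively. Also $|\partial\Delta x|\le C|\Delta z|$ and $|\partial\phi|\le C(\phi_0^++h)$. The product rule therefore gives

$$\int|\partial g|+\int|\partial y_x|\le C(m+\theta).$$

It follows that both the defect and $v_x^0$ have $L^1$ norm at most $C\theta(m+\theta)$.

Cancel the defect by (2.2) on the five unit intervals of $[-2,3]$. The correction $w$ satisfies $\sup|w|\le C\theta(m+\theta)$. Lemma 2.7(b) gives

$$\mathcal G_z(v^0+w)\ge-C\theta(m+\theta).$$

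The contributions of $w$ and $v_x^0$ to the left side are at most $C\theta(m+\theta)$ in absolute value. A shift of the integration variable shows that the remaining term is

$$\int u^TRv_u^0=-\int\phi\,(\Delta u)^TR\,\Delta u.$$

Together with the bound on $\Delta x$, this gives $m^2\le C\theta(m+\theta)$, so $m\le C\theta$.

Therefore $\int_0^1|\partial z|^2\le C$. For $h>0$ this is immediate, and for $h=0$ it follows by letting $\theta\to0$. The Cauchy–Schwarz inequality and Lemma 2.7(a) now give (2.6). ∎
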